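# Optimal Margins of Graph Persistence over All Node Filtrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended persistence diagrams of neighborhoods supply graph networks with structural information. We determine how well any choice of $[0,1]$-valued node filtration can separate two graphs in 1-Wasserstein distance. When the graphs share their nodes and their filtration, the best separation equals the cut norm of their difference up to absolute constants. When they are unaligned, we define the margin as the Hausdorff distance between their sets of attainable diagrams. For graphs on at most $n$ nodes, a degree-corrected cut distance of $\lambda n^2$ guarantees a margin of $2^{-O(1/\lambda^2)}n^2-O(n^{3/2})$, and we construct regular graphs showing that the order of the exponent is optimal. For dense stochastic block models with $k$ communities, we characterize when 1-hop neighborhoods have a margin of order $n^2$, and show that the worst-case dependence on $k$ is $1/k$.

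## 1 INTRODUCTION

Persistent homology is now a common source of features for learning on graphs. The Persistence Enhanced Graph Network (PEGN) of Zhao et al. (2020) filters the neighborhood of each node by a weighted shortest-path distance. It then uses the resulting diagram to reweight messages.

Zhao et al. support this design with a result on two-community block models. It states that the diagrams of loops around nodes from communities of different densities are at Wasserstein distance of order $n^2$. They close by proposing better filtration functions as a route to further gains.

In this paper, we ask how large those gains can be. We allow every node function with values in $[0,1]$. After rescaling, this covers every choice of edge weights in PEGN and every learned node filtration. It does not cover functions prescribed directly on edges, such as the estimated edge probabilities in the block model result of Zhao et al. We have three contributions.

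- For two graphs with the same nodes and the same filtration, the largest possible distance between the extended diagrams is within absolute constants of the cut norm of their difference. Filtrations with two levels already achieve it up to a constant (Theorem 1).
- For unaligned graphs, we compare the sets of all attainable diagrams. Up to an additive $O(n^{3/2})$, their distance is bounded on both sides in terms of a degree-corrected cut distance (Theorem 2). For 1-hop neighborhoods in dense block models, this gives an exact criterion for a margin of order $n^2$ (Theorem 3).
- These guarantees lose an exponential factor on general graphs and a factor $k$ on $k$ communities. We construct examples showing that both losses are necessary (Theorem 4).

To our knowledge, *Theorem 1 is the first characterization, up to constants independent of the graphs, of the separation that node filtrations can achieve.*

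**Related Work.** Filtrations can be learned from data (Hofer et al., 2020). Their expressive power has been compared with Weisfeiler–Leman tests (Horn et al., 2022; Ballester and Rieck, 2023), including for the local diagrams of PEGN (Yan et al., 2025). Those results decide whether diagrams differ, but not by how much.

Stability theorems give upper bounds (Cohen-Steiner et al., 2007). The closest to ours is the cellular Wasserstein bound of Skraba and Turner (2020). If a missing edge is treated as a cell that enters last, it charges each edited edge separately. The cut norm is at most twice the number of edits, and can be smaller by a factor of order $\sqrt n$.

Hausdorff distances between sets of diagrams were used by Dey et al. (2015), and the corresponding inverse problem was studied by Oudot and Solomon (2021). In graph limit theory, Borgs et al. (2012) showed that quotients which record node weights determine a dense graph in cut distance; see Kunszenti-Kovács et al. (2019) for a sparse version. We borrow from this theory the use of weak regularity (Frieze and Kannan, 1999). Diagrams lose the node weights at scale $n^2$, which leads to a different distance.

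Conlon and Fox (2012) proved that weak regular partitions can require $2^{\Omega(1/\lambda^2)}$ parts. Our first example needs more, namely two distant graphs that imitate each other's diagrams to exponential precision. Its sampling step follows the empirical approximation of zonoids (Bourgain et al., 1989).

**Outline.** Section 2 introduces the diagrams and treats graphs on a common node set. Section 3 treats unaligned neighborhoods and block models. Section 4 presents the examples. All proofs are in the Supplementary Material.

## 2 PERSISTENCE AND THE CUT NORM

We recall the extended persistence of Cohen-Steiner et al. (2009) in the form it takes on graphs.

**Diagrams of a Graph.** Let $G=(V,E)$ be a finite simple graph with adjacency matrix $A_G$. A *descriptor* is a function $f:V\to[0,1]$. Write $G[a,b]$ for the subgraph induced by the nodes with $a\le f\le b$. Let $c(\cdot)$ count components, and let $\beta_1=|E|-|V|+c$ count independent loops.

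We write every persistence point as $(s,t)$ with $s\le t$. The extended diagram $\mathrm{Dg}(G,f)$ has four parts:

- $\mathrm{Dg}^{\uparrow}$ holds the finite 0-dimensional points of the sublevel filtration.
- $\mathrm{Dg}^{\downarrow}$ holds those of the superlevel filtration.
- $\mathrm{Ext}_0$ has one point $(\min f,\max f)$ for each component.
- $\mathrm{Ext}_1$ records the loops.

Counting diagonal points too, the last part is determined by
$$\#\{(s,t)\in \mathrm{Ext}_1: a\le s,\ t\le b\}=\beta_1(G[a,b]).\tag{1}$$
Indeed, both sides are the dimension of the intersection of the cycle spaces of $G[0,b]$ and $G[a,1]$.

**Distances.** We use the $\ell_1$ metric on the plane. Another norm would only change the constants.

**Definition 1.** *The distance $W_1(D,D')$ is the least total cost of a matching between $D$ and $D'$ in which points may also be sent to the diagonal. For extended diagrams, $W_1$ is the sum over the four parts.*

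Let $\mathcal L$ be the set of symmetric functions on $[0,1]^2$ that vanish on the diagonal and are 1-Lipschitz in each variable. For a signed measure $\nu$, set $\|\nu\|_W=\sup_{\varphi\in\mathcal L}\int\varphi\,d\nu$. Viewing diagrams as counting measures, Kantorovich–Rubinstein duality (see Bubenik and Elchesen, 2022) gives, for each part,
$$W_1(D,D')=\|D-D'\|_W.\tag{2}$$

**Definition 2 (Cut norm).** *For a real matrix $\Delta$, let $\|\Delta\|_\square=\max\alpha^\top\Delta\beta$, over vectors $\alpha,\beta$ with entries in $[-1,1]$.*

This is within a factor 4 of the largest absolute sum of a submatrix.

**Theorem 1.** *Let $G,H$ be graphs on the same node set $V$, and let $\Delta=A_G-A_H$. Then*
$$\tfrac18\|\Delta\|_\square\ \le\ \sup_{f:V\to[0,1]}W_1\big(\mathrm{Dg}(G,f),\mathrm{Dg}(H,f)\big)\ \le\ 19\,\|\Delta\|_\square .$$
*The lower bound is achieved by a descriptor with values in $\{0,1\}$.*

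There is no additive error and no density assumption. In this setting, a filtration with many scales beats the best single cut by at most a factor 152.

For example, two independent samples of $G(n,1/2)$ differ in about $n^2/4$ edges. Yet with high probability their diagrams are within $O(n^{3/2})$ under every common descriptor, even one chosen after seeing both graphs.

PEGN does not use $\mathrm{Dg}^{\uparrow}$. Omitting it costs at most a factor 2 in the lower bound, because replacing $f$ by $1-f$ reflects the diagram and exchanges $\mathrm{Dg}^{\uparrow}$ with $\mathrm{Dg}^{\downarrow}$.

## 3 MARGINS BETWEEN NEIGHBORHOODS

Two neighborhoods have different node sets, so they cannot share a descriptor. Unrelated descriptors can create a large distance even between identical graphs. We therefore look for a diagram of one graph that no descriptor on the other can imitate.

### 3.1 The Margin and the Degree-Corrected Cut Distance

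**Definition 3 (Margin).** *The margin $\mathrm{mar}(G,H)$ is the Hausdorff distance, under $W_1$, between $\{\mathrm{Dg}(G,f)\}_f$ and $\{\mathrm{Dg}(H,g)\}_g$, where $f$ and $g$ range over all descriptors.*

Equivalently,
$$\mathrm{mar}(G,H)=\sup_\Phi\Big|\sup_f\Phi(\mathrm{Dg}(G,f))-\sup_g\Phi(\mathrm{Dg}(H,g))\Big|,$$
where $\Phi$ ranges over 1-Lipschitz scores. The supremum is reached by taking $\Phi$ to be the distance to one of the two sets. Thus the margin is the best gap that a stable score can reach when the filtration is optimized on each graph. A fixed rule for assigning descriptors may still produce a larger gap through the values it assigns.

This class of descriptors matches PEGN. In a 1-hop neighborhood of $u$, every descriptor that is zero at $u$ and positive elsewhere is a shortest-path distance from $u$. To see this, give each edge $ux$ weight $f(x)$ and all other edges weight 1.

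A *mass matrix* is a symmetric nonnegative matrix $M$. Its total mass $|M|$ is the sum of its entries. A *stochastic* matrix is a nonnegative, possibly rectangular, matrix whose rows sum to 1.

**Definition 4 (Degree-corrected cut distance).** *For mass matrices $M,M'$, let*
$$\Lambda(M,M')=\max\Big\{\min_K\|K^\top MK-M'\|_\square,\ \min_K\|K^\top M'K-M\|_\square\Big\},$$
*where $K$ ranges over stochastic matrices of the appropriate shape.*

This imitates the deficiency distance of Le Cam (1964). Permutation matrices are stochastic, so $\Lambda$ is at most the cut norm under any alignment of the nodes. It also lets edge mass be redistributed among nodes with proportional rows. This is the freedom present in degree-corrected block models (Karrer and Newman, 2011).

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $G,H$ have at most $n$ nodes each, and let $\lambda=\Lambda(A_G,A_H)/n^2$. Then*
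$$2^{-C/\lambda^2}n^2-37n^{3/2}\ \le\ \mathrm{mar}(G,H)\ \le\ \tfrac12\lambda n^2+37n^{3/2},$$
*where $2^{-C/\lambda^2}$ is read as $0$ if $\lambda=0$.*

### 3.2 Neighborhoods in Stochastic Block Models

**The Model.** Fix positive proportions $w_1,\dots,w_k$ summing to 1 and a symmetric matrix $P\in[0,1]^{k\times k}$. Community $i$ has $w_in+O(1)$ of the $n$ nodes. Nodes in communities $i$ and $j$ are joined independently with probability $P_{ij}$. Let $G_u$ be the subgraph induced by $u$ and its neighbors. For a community $a$, define
$$M^a_{ij}=w_iw_jP_{ai}P_{aj}P_{ij}.$$

The *reduced form* of a mass matrix is obtained in two steps. First delete the zero rows and columns. Then merge each class of proportional rows, by adding those rows and the corresponding columns.

**Theorem 3.** *Let $u,v$ be given nodes in communities $a,b$. Put $\Lambda=\Lambda(M^a,M^b)$ and $m=\max\{|M^a|,|M^b|\}$, and assume $m>0$. As $n\to\infty$,*
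$$\mathrm{mar}(G_u,G_v)=\gamma n^2+O_{\mathbb P}(n^{3/2})$$
*for a constant $\gamma$ satisfying*
$$\frac{\Lambda^2}{216\,km}\le\gamma\le\frac\Lambda2 .$$
*Moreover, $\gamma=0$ if and only if $M^a$ and $M^b$ have the same reduced form up to relabeling.*

Consider the model of Zhao et al., where $k=2$, $P_{ii}=p_i$ and $P_{12}=q<\min\{p_1,p_2\}$. Here
$$M^1=\begin{pmatrix}w_1^2p_1^3&w_1w_2p_1q^2\\ w_1w_2p_1q^2&w_2^2p_2q^2\end{pmatrix},\qquad M^2=\begin{pmatrix}w_1^2p_1q^2&w_1w_2p_2q^2\\ w_1w_2p_2q^2&w_2^2p_2^3\end{pmatrix}.$$
If $q>0$, both matrices are invertible and hence already reduced. Comparing entries shows that $\gamma=0$ exactly when $p_1=p_2$ and $w_1=w_2$.

If $q=0$, then $\gamma=0$ exactly when $w_1^2p_1^3=w_2^2p_2^3$. For instance, take $(w_1,p_1)=(1/9,1)$ and $(w_2,p_2)=(8/9,1/4)$. One neighborhood is a clique. The other has about twice as many nodes and density $1/4$. Each has order $n^2$ loops, and yet every diagram of either one is within $O_{\mathbb P}(n^{3/2})$ of a diagram of the other.

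## 4 CONSTRUCTIONS

We now show that the losses in Theorems 2 and 3 cannot be avoided.

**Theorem 4.**

*(a) For every sufficiently large $d$, there are two $(n/4)$-regular bipartite graphs $G,H$ on $n=4d\,2^d$ nodes with*
$$\Lambda(A_G,A_H)\ge\frac{n^2}{1200\sqrt d}\qquad\text{and}\qquad \mathrm{mar}(G,H)\le 2^{-d/21}n^2 .$$

*(b) For every $r\ge1$, there is a block model with $k=6r+2$ communities, and two communities $a,b$, for which $\Lambda\ge m/6>0$ and $\gamma\le144\,\Lambda^2/(km)$.*

**A Cube and a Sample of It.** Let $\tau$ be a probability measure on $\{\pm1\}^d$ that is invariant under $x\mapsto-x$. On the left, place a block of $n/(4d)$ nodes for each literal $(i,\sigma)\in[d]\times\{\pm1\}$. On the right, place a block of $n\tau(x)/2$ nodes for each $x$. Join the blocks of $(i,\sigma)$ and $x$ completely when $x_i=\sigma$.

For $G$, the measure $\tau$ is uniform. For $H$, it is a symmetrized random sample of at most $2^{d/5}$ points. The sample is large enough to imitate every diagram of the cube. However, naming a block of $H$ takes far fewer than $d$ bits, so the cube cannot be mapped onto the sample with its adjacencies intact.

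**Paired Communities.** Let $B_r$ be the mass matrix on $r$ disjoint pairs of indices, with entry $1/(2r)$ between partners and $0$ elsewhere. For part (b), use the following communities:

- two communities $a,b$, each of proportion $1/4$;
- $r$ pairs of communities, each community of proportion $1/(8r)$, with probability $1/2$ between partners and probability 1 to $a$;
- $2r$ pairs of communities, each community of proportion $1/(16r)$, with probability 1 between partners and probability 1 to $b$.

All other probabilities are zero. Up to zero rows, $M^a=mB_r$ and $M^b=mB_{2r}$ with $m=1/(64r)$. Either neighborhood can approximate any distribution of persistence points to within $1/r$, so their sets of diagrams nearly coincide.

## 5 CONCLUSION

We have determined how much the design of node filtrations can contribute to Wasserstein separation. On a common node set the answer is the cut norm, up to constants. Between unaligned dense neighborhoods the margin sees structure only up to degree correction, and it can be exponentially weaker than the cut distance. We leave open whether a few filtration levels also suffice for clique complexes, and what governs the margin between sparse unaligned graphs.

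## SUPPLEMENTARY MATERIAL

### A Proof of Theorem 1

For a square matrix $\Delta$ and probability measures $\rho=(\rho_i)$ on $[0,1]$, define the *histogram*
$$\Delta[\rho]=\sum_{i,j}\Delta_{ij}\,\rho_i\otimes\rho_j .$$
Let $E_G(f)$ be the multiset with one point $(\min_e f,\max_e f)$ for each edge $e$ of $G$. Write $\delta_f$ for the family of point masses at the values of $f$. Then $A_G[\delta_f]$ and $2E_G(f)$ give the same integral to every $\varphi\in\mathcal L$.

**Lemma 1.** $\|\Delta[\rho]\|_W\le\|\Delta\|_\square$.

*Proof.* For $\varphi\in\mathcal L$,
$$\varphi(s,t)=\tfrac12\big(\varphi(s,0)+\varphi(s,1)\big)+\tfrac12\int_0^1\partial_2\varphi(s,b)\,\mathrm{sign}(t-b)\,db .$$
We have $|\varphi(s,0)+\varphi(s,1)|\le s+(1-s)=1$ and $|\partial_2\varphi|\le1$. So $\varphi$ is an average of products $\alpha(s)\beta(t)$ with $|\alpha|,|\beta|\le1$. Each such product has integral at most $\|\Delta\|_\square$ against $\Delta[\rho]$. ∎

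The next lemma bounds the remaining terms by the number of affected nodes, however many edges change.

**Lemma 2.** *Let $G,H$ share a node set and a descriptor $f$. Let $U$ be the set of endpoints of edges that lie in exactly one of them. Then*
$$\big\|(\mathrm{Ext}_1(G,f)-E_G(f))-(\mathrm{Ext}_1(H,f)-E_H(f))\big\|_W\le8|U|,$$
*and the distances between the other three parts sum to at most $10|U|$.*

*Proof.* Let $\nu$ be a finitely supported signed measure on $\{s\le t\}$. Writing $\varphi(s,t)=\int_s^t\partial_2\varphi(s,b)\,db$ gives
$$\|\nu\|_W\le\sup_b\sum_{s\le b}\big|\nu(\{s\}\times(b,1])\big| .\tag{3}$$
Note also that $G[a,b]$ and $H[a,b]$ have the same components disjoint from $U$. Each has at most $|U|$ other components.

*Loops.* Let $\nu$ be the signed measure in the statement. Let $c_U$ count the components meeting $U$, and put
$$h(a,b)=c(G[a,b])-c(H[a,b])=c_U(G[a,b])-c_U(H[a,b]).$$
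Apply (1) and $\beta_1=|E|-|V|+c$. The edge counts and node counts cancel, leaving
$$\nu\big([a,1]\times(b,1]\big)=h(a,1)-h(a,b).$$
The sum in (3) is at most the total variation of this function of $a\in\mathbb R$.

Fix the upper threshold and decrease $a$, inserting nodes one at a time. The count $c_U$ starts at zero and stays nonnegative. It rises only when a node of $U$ is inserted, and then by at most one. So its total variation is at most $2|U|$. Four such counts occur, which gives $8|U|$.

*Components.* By the elder rule, the sublevel classes alive at $b$ are born at the minima of $f$ on the components of $G[0,b]$. The classes that never die are born at the minima on the components of $G$. Each of these two multisets changes in at most $2|U|$ elements when $G$ is replaced by $H$. So (3) bounds the distance for $\mathrm{Dg}^\uparrow$ by $4|U|$. Applying this to $1-f$ gives the same bound for $\mathrm{Dg}^\downarrow$.

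For $\mathrm{Ext}_0$, match the common components. Send the remaining points, at most $2|U|$ of them, to the diagonal at cost at most 1 each. ∎

**Upper Bound.** Let $\beta$ be a vector of independent uniform signs. For $x\in U$, row $x$ of $\Delta$ contains an entry $\pm1$. Conditioning on the corresponding sign and applying Jensen's inequality gives $\mathbb E|(\Delta\beta)_x|\ge1$. Hence $|U|\le\mathbb E\|\Delta\beta\|_1\le\|\Delta\|_\square$. By (2) and the two lemmas,
$$W_1(\mathrm{Dg}(G,f),\mathrm{Dg}(H,f))\le\tfrac12\|\Delta\|_\square+18|U|\le19\|\Delta\|_\square .$$

**Lower Bound.** Let $f$ be the indicator of $S\subseteq V$. Every off-diagonal point is then $(0,1)$. We claim that their number is the cut size $e_G(S,S^c)$. This is an instance of the level set description of Carlsson et al. (2009), and we check it directly.

Let $c_0,c_1$ count the components of the subgraphs induced by $S^c$ and $S$. Let $c_0',c_1'$ count the components of $G$ meeting $S^c$ and $S$. The four parts contain
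$$c_0-c_0',\qquad c_1-c_1',\qquad c_0'+c_1'-c(G),\qquad e_G(S,S^c)+c(G)-c_0-c_1$$
copies of $(0,1)$, the last by (1). These add up to $e_G(S,S^c)$.

Test each part with $\varphi(s,t)=|s-t|$. It follows that some indicator achieves distance at least
$$D=\max_S|e_G(S,S^c)-e_H(S,S^c)| .$$

It remains to compare $D$ with the cut norm, which is a standard type of estimate (cf. Alon and Naor, 2006). Put $F(z)=z^\top\Delta z$. If $z$ is the sign vector of $S$, then
$$F(z)=F(\mathbf 1)-4\big(e_G(S,S^c)-e_H(S,S^c)\big).$$
Since $\Delta$ has zero diagonal, $F$ is multilinear. So $|F(z)-F(\mathbf 1)|\le4D$ throughout $[-1,1]^V$. Therefore
$$\alpha^\top\Delta\beta=F\Big(\frac{\alpha+\beta}2\Big)-F\Big(\frac{\alpha-\beta}2\Big)\le8D$$
for all $\alpha,\beta\in[-1,1]^V$. This proves Theorem 1. ∎

### B Proof of Theorem 2

For mass matrices $M,M'$, let $\mu(M,M')$ be the Hausdorff distance in $\|\cdot\|_W$ between their sets of histograms. We use the following facts.

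- Both $\mu$ and $\Lambda$ scale linearly when the two matrices are multiplied by a common factor.
- Both satisfy the triangle inequality. For $\Lambda$, this follows from $\|K^\top\Delta K\|_\square\le\|\Delta\|_\square$ for stochastic $K$.
- A matrix that is constant on the blocks of a partition is at $\Lambda$-distance zero from its matrix of block sums. In one direction merge each part, and in the other spread it uniformly. Adding zero rows and columns also has no effect.

Every histogram of $K^\top MK$ is a histogram of $M$, because $(K^\top MK)[\rho]=M[K\rho]$ with $(K\rho)_i=\sum_jK_{ij}\rho_j$. Lemma 1 therefore gives
$$\mu(M,M')\le\Lambda(M,M').\tag{4}$$

**Lemma 3.** *If $G,H$ have at most $n$ nodes each, then $|\mathrm{mar}(G,H)-\frac12\mu(A_G,A_H)|\le37n^{3/2}$.*

*Proof.* Apply Lemma 2 to each graph and the edgeless graph on its nodes, whose diagram has no off-diagonal points. For all $f,g$ we obtain
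$$\Big|W_1(\mathrm{Dg}(G,f),\mathrm{Dg}(H,g))-\tfrac12\big\|A_G[\delta_f]-A_H[\delta_g]\big\|_W\Big|\le36n .$$
It now suffices to show, for $A=A_G$ and $A=A_H$, that every $A[\rho]$ is within $n^{3/2}$ of some $A[\delta_f]$.

Draw $f(x)\sim\rho_x$ independently, and put $Z_x=\sum_yA_{xy}(\delta_{f(y)}-\rho_y)$. Then
$$A[\delta_f]-A[\rho]=\sum_x\delta_{f(x)}\otimes Z_x+\sum_xZ_x\otimes\rho_x .$$
Each $Z_x$ has total mass zero. Integrating by parts, each of the two terms indexed by $x$ has norm at most $\int_0^1|Z_x([0,b])|\,db$. The variable $Z_x([0,b])$ is centered with variance at most $n/4$. So the expected norm of the whole sum is at most $2n\cdot\sqrt n/2=n^{3/2}$. ∎

The next lemma recovers a quotient from a histogram. The difficulty is that $\|\cdot\|_W$ does not see mass on the diagonal.

**Lemma 4.** *Let $|M|,|M'|\le1$, and let $Q=J^\top MJ$ be $k\times k$ with $J$ stochastic. Then some stochastic $K$ satisfies*
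$$\|K^\top M'K-Q\|_\square\le\sqrt{108\,k\,\mu(M,M')}.$$

*Proof.* By compactness, it suffices to prove the bound with any $\varepsilon>\mu(M,M')$ in place of $\mu(M,M')$. Put $\eta=\sqrt{3k\varepsilon}$, so the target is $6\eta$. The left side is always at most 2, so assume $\eta\le1$. Let $\chi_\delta(s,t)=\min\{|s-t|/\delta,1\}$. Then $\delta\chi_\delta\in\mathcal L$ and $\int_0^1(1-\chi_\delta(s,t))\,dt\le\delta$.

First we compare masses. Give every index of $M'$ the uniform measure on $[0,1]$. The integral of $\chi_\eta$ against this histogram is at least $|M'|-\eta$. Against any histogram of $M$ it is at most $|M|$. Hence
$$|M'|-|M|\le\eta+\varepsilon/\eta.\tag{5}$$

Next let $h=1/(2k)$, and let $\rho_i$ be uniform on $I_i=[(2i-2)h,(2i-1)h]$. The measure $\nu=Q[\rho]$ is a histogram of $M$. Choose $\nu'=M'[\rho']$ with $\|\nu-\nu'\|_W\le\varepsilon$.

Let $\psi_i$ equal 1 on $I_i$ and 0 on the other intervals. Extend it linearly across the gaps, and as a constant after $I_k$. These functions are nonnegative and sum to 1, so $K_{ji}=\int\psi_i\,d\rho'_j$ is stochastic.

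Given $\alpha,\beta\in[-1,1]^k$, let $g(s,t)$ be the symmetrization of $\big(\sum_i\alpha_i\psi_i(s)\big)\big(\sum_i\beta_i\psi_i(t)\big)$. Then $|g|\le1$, and $g$ is $(2/h)$-Lipschitz in each variable. Moreover,
$$\alpha^\top(K^\top M'K-Q)\beta=\int g\,d(\nu'-\nu)=|M'|-|M|+\int(1-g)\,d(\nu-\nu').$$

Split $1-g$ using $\chi=\chi_{\eta h}$. The function $(1-g)\chi$ is symmetric, vanishes on the diagonal, and has Lipschitz constant at most $4/(\eta h)=8k/\eta$. It contributes at most $8k\varepsilon/\eta$.

The function $(1-g)(1-\chi)$ is nonnegative. So it contributes at most $2\int(1-\chi)\,d\nu\le2\eta$, since each $\rho_i$ has density at most $1/h$. With (5), the total is at most $3\eta+9k\varepsilon/\eta=6\eta$. ∎

The upper bound of Theorem 2 follows from (4) and Lemma 3.

For the lower bound we use the weak regularity lemma (Frieze and Kannan, 1999). It states that for $0<\delta\le1$, a graph on at most $n$ nodes has a partition into at most $k=2^{C_0/\delta^2}$ parts such that $\|A-\bar A\|_\square\le\delta n^2$. Here $\bar A$ averages $A$ over each pair of parts, and $C_0$ is absolute.

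Suppose $\lambda>0$ and take $\delta=\lambda/2\le1$. Put $M=A_G/n^2$ and $M'=A_H/n^2$. Apply Lemma 4 to the matrix $Q$ of block sums of $M$, and then spread each part uniformly over its nodes. This gives a stochastic $K$ with
$$\|K^\top M'K-M\|_\square\le\lambda/2+\sqrt{108\,k\,\mu(M,M')}.$$
The same holds with $G$ and $H$ exchanged, so the right side is at least $\lambda$. Hence
$$\tfrac12\mu(M,M')\ge\frac{\lambda^2}{864}\,2^{-4C_0/\lambda^2}\ge2^{-C/\lambda^2}$$
with $C=4C_0+864$. Lemma 3 finishes the proof. ∎

### C Proof of Theorem 3

**The Limit.** Condition on the neighbors of $u$. The number of them in community $i$ is $N_i=nw_iP_{ai}+O_{\mathbb P}(\sqrt n)$, and the edges among them remain independent.

Let $A$ be their adjacency matrix. For fixed sign vectors $\alpha,\beta$, Hoeffding's inequality gives
$$\mathbb P\big(\alpha^\top(A-\mathbb EA)\beta>2n^{3/2}\big)\le e^{-4n}.$$
There are at most $4^n$ pairs of sign vectors, so $\|A-\mathbb EA\|_\square\le2n^{3/2}$ with probability tending to 1.

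The edges at $u$ and the diagonal entries affect the cut norm by $O(n)$. Apart from its diagonal, $\mathbb EA$ is the block-constant matrix with block sums $N_iN_jP_{ij}=n^2M^a_{ij}+O_{\mathbb P}(n^{3/2})$. Thus
$$\Lambda(A_{G_u},n^2M^a)=O_{\mathbb P}(n^{3/2}),$$
and likewise for $v$.

By (4) and Lemma 3, the expansion holds with $\gamma=\frac12\mu(M^a,M^b)$. The upper bound on $\gamma$ is (4). For the lower bound, apply Lemma 4 in both directions to $M^a/m$ and $M^b/m$, with $J$ the identity. In particular, $\gamma=0$ if and only if $\Lambda=0$.

**When $\Lambda$ Vanishes.** For a mass matrix $M$ without zero rows, let $\nu_i$ be its row sums and put $T_{ij}=M_{ij}/(\nu_i\nu_j)$. Two rows of $M$ are proportional exactly when the corresponding rows of $T$ are equal. Merging such a class is undone by splitting it in proportion to the $\nu_i$. So a nonzero mass matrix is at distance zero from its reduced form, and equal reduced forms imply $\Lambda=0$.

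Conversely, suppose $\Lambda=0$. The total masses then agree, so both matrices are nonzero. Their reduced forms satisfy $M'=K^\top MK$ for some stochastic $K$, and also a relation in the reverse direction. Let $\nu',T'$ belong to $M'$. Then $\nu'=K^\top\nu$ and
$$T'_{xy}=\sum_{i,j}\frac{\nu_iK_{ix}}{\nu'_x}\,\frac{\nu_jK_{jy}}{\nu'_y}\,T_{ij}.$$
Jensen's inequality gives $\sum\nu'_x\nu'_y(T'_{xy})^2\le\sum\nu_i\nu_jT_{ij}^2$. The reverse relation gives the opposite inequality. By strict convexity,
$$T_{ij}=T'_{xy}\quad\text{whenever }K_{ix}K_{jy}>0 .$$

Every row and every column of $K$ has a positive entry. Two positive entries in one column would therefore force two equal rows of $T$. Two in one row would force two equal rows of $T'$. Neither can occur in reduced forms, so $K$ is a permutation matrix. ∎

### D Proof of Theorem 4

**Part (a).** Let $L=[d]\times\{\pm1\}$. Define a mass matrix $M_\tau$ on $L\cup\operatorname{supp}\tau$. Its entry between $(i,\sigma)$ and $x$ is $\tau(x)\mathbf 1[x_i=\sigma]/(2d)$, and entries within a side are zero. Its total mass is 1. The graph built from $\tau$ in Section 4 is $(n/4)$-regular, and its matrix of block sums is $(n^2/4)M_\tau$.

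Set $R=2^{\lfloor d/20\rfloor}$ and $N=R^4$. Let $\tau_0$ be uniform on the cube. Let $\tau_1$ be the empirical measure of $\pm X_1,\dots,\pm X_N$, where the $X_j$ are independent and uniform. Write $M_0,M_1$ for the two matrices. All block sizes are integers. For large $d$, the matrix $M_1$ has at most $2d+2N\le2^{d/4}$ rows.

*Step 1: some sample has $\mu(M_0,M_1)\le4/R$.* Let $\Gamma=\{1/R,2/R,\dots,1\}$. For $\theta\in[-1,1]^{L\times\Gamma}$, define
$$F_\theta(x)=\max_{t\in\Gamma}\frac1d\sum_{i=1}^d\theta_{(i,x_i),t}.$$
This lies in $[-1,1]$ and is 1-Lipschitz in $\theta$ for the supremum norm. The parameter set has a $(1/R)$-net of size $R^{2dR}$.

Apply Hoeffding's inequality to the variables $(F_\theta(X_j)+F_\theta(-X_j))/2$. The probability that some net point has $|\mathbb E_{\tau_1}F_\theta-\mathbb E_{\tau_0}F_\theta|>1/R$ is at most $2R^{2dR}e^{-R^2/2}$. This is below 1 for large $d$. We may therefore fix a sample with
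$$\sup_\theta|\mathbb E_{\tau_1}F_\theta-\mathbb E_{\tau_0}F_\theta|\le3/R.\tag{6}$$

Let $\mathcal Z_\tau$ be the set of arrays
$$z_{(i,\sigma),t}=\frac1d\sum_x\tau(x)\,\mathbf 1[x_i=\sigma]\,\rho_x(\{t\}),$$
as the $\rho_x$ range over probability measures on $\Gamma$. This set is compact and convex. Optimizing each $\rho_x$ separately gives $\max_{z\in\mathcal Z_\tau}\langle\theta,z\rangle=\mathbb E_\tau F_\theta$. By (6) and convex separation, $\mathcal Z_{\tau_0}$ and $\mathcal Z_{\tau_1}$ are within $3/R$ in $\ell_1$ Hausdorff distance.

Now take a histogram $M_\tau[\rho]$ of either matrix. Rounding the measures $\rho_x$ of the right-hand blocks to $\Gamma$ moves it by at most $1/R$. After rounding, every $\varphi\in\mathcal L$ satisfies
$$\int\varphi\,dM_\tau[\rho]=\sum_{\ell\in L,\,t\in\Gamma}z_{\ell,t}\int\varphi(s,t)\,d\rho_\ell(s).$$
For the other matrix, keep the measures $\rho_\ell$ and choose the right-hand measures to match $z$ within $3/R$ in $\ell_1$. Since $|\varphi|\le1$, the total error is at most $4/R$.

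*Step 2: $\Lambda(M_0,M_1)\ge1/(300\sqrt d)$.* Suppose that $Q=K^\top M_0K$, with $K$ stochastic, satisfies
$$\varepsilon:=\|Q-M_1\|_\square\le1/(300\sqrt d).$$
View $Q$ as the law of a pair $(Y,Y')$. We bound the mutual information $I(Y;Y')$, in bits, from both sides.

Let $\mathcal E$ be the support of $M_1$, and put $\Delta=Q-M_1$. By symmetry,
$$Q(\mathcal E)-1=\sum_{(i,\sigma)\in L}\ \sum_{x\in\operatorname{supp}\tau_1}\Delta_{(i,\sigma),x}\,(1+\sigma x_i).$$
For a standard Gaussian vector $\xi\in\mathbb R^d$, Sheppard's formula gives
$$\mathbb E\big[\sigma\,\mathrm{sign}(\xi_i)\cdot\mathrm{sign}\langle\xi,x\rangle\big]=\sigma x_i\cdot\frac2\pi\arcsin\frac1{\sqrt d}.$$
For each $\xi$, the expression inside the expectation is a function of $(i,\sigma)$ times a function of $x$, both bounded by 1. Hence
$$|Q(\mathcal E)-1|\le\big(1+\tfrac\pi2\sqrt d\big)\varepsilon\le0.01 .$$

The marginals of $Q$ and $M_1$ differ by at most $\varepsilon$ in $\ell_1$. The product of the marginals of $M_1$ gives $\mathcal E$ mass $1/4$. So the product of the marginals of $Q$ gives it mass at most $0.26$. Apply data processing to the indicator of $\mathcal E$. With $h_2$ the binary entropy, this yields
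$$I(Y;Y')\ge0.99\log_2(1/0.26)-h_2(0.01)>1.8 .$$

On the other hand, $(Y,Y')$ can be generated as follows. Draw $x$ and $i$ uniformly and independently, and set $\ell=(i,x_i)$. Pass $\ell$ and $x$ independently through $K$ to obtain $Y_\ell$ and $Y_x$. Order these two by a fair coin. The coin accounts for at most one bit, so
$$I(Y;Y')\le1+I(\ell;Y_x)=1+\frac1d\sum_{j=1}^dI(x_j;Y_x)\le1+\frac{I(x;Y_x)}d\le\frac54 .$$
The last two steps use that the coordinates of $x$ are independent and that $Y_x$ takes at most $2^{d/4}$ values. This contradicts the previous bound.

*Step 3: the graphs.* By Step 2,
$$\Lambda(A_G,A_H)=\frac{n^2}4\Lambda(M_0,M_1)\ge\frac{n^2}{1200\sqrt d}.$$
By Step 1 and Lemma 3, for large $d$,
$$\mathrm{mar}(G,H)\le\frac{n^2}{2R}+37n^{3/2}\le2^{-d/21}n^2 .$$

**Part (b).** We first show that every probability measure $\nu$ on the square is within $1/r$ of a histogram of $B_r$. Split $\nu$ by its first coordinate into $r$ pieces of mass $1/r$, dividing atoms if necessary. The first coordinates of piece $i$ lie in $[t_{i-1},t_i]$, where $0=t_0\le\dots\le t_r=1$.

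Give one member of pair $i$ the point mass at $t_i$. Give its partner the normalized second marginal of piece $i$. For $\varphi\in\mathcal L$, which is symmetric, the error is at most $\sum_i(t_i-t_{i-1})/r=1/r$. The same argument applies to $B_{2r}$, so
$$\mu(B_r,B_{2r})\le1/r.$$

Next let $Q=K^\top B_rK$, with $K$ stochastic, and let $\varepsilon=\|Q-B_{2r}\|_\square$. Let $\alpha_{ij},\beta_{ij}$ be the probabilities that $K$ sends the two members of pair $i$ into target pair $j$. The mass of $Q$ inside pair $j$, and the marginal mass of that pair, are
$$s_j=\frac1r\sum_i\alpha_{ij}\beta_{ij},\qquad \nu_j=\frac1{2r}\sum_i(\alpha_{ij}+\beta_{ij}).$$
The inequality of arithmetic and geometric means gives $s_j\le\min\{\nu_j,r\nu_j^2\}$.

Testing the cut norm with independent random signs, one for each target pair, gives $\sum_js_j\ge1-\varepsilon$. Testing it with the all-ones vector on one side gives $\sum_j|\nu_j-1/(2r)|\le\varepsilon$.

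The function $y\mapsto\min\{y,ry^2\}$ is 2-Lipschitz on $[0,\infty)$ and equals $1/(4r)$ at $y=1/(2r)$. Summing over the $2r$ pairs gives $1-\varepsilon\le\frac12+2\varepsilon$, so $\varepsilon\ge1/6$.

For the block model of Section 4, we therefore have $\Lambda\ge m/6$ and $\gamma\le m/(2r)$. Since $k\le8r$,
$$\gamma\le\frac{18\Lambda^2}{rm}\le\frac{144\,\Lambda^2}{km}.\qquad∎$$
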